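# Minimax Rates for Locally Private Sparse Vector Estimation under Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean estimation of $m$-sparse vectors in $\mathbb R^d$ under $\epsilon$-local differential privacy when $q$ of the $n$ reports are forged. For $\epsilon=O(1)$, Zhao et al. bound the $\ell_1$ error due to poisoning by $q\sqrt{dm}/(n\epsilon)$ under additive contamination, with an extra factor $\sqrt{\ln n}$ under strong contamination. We show that neither bound is optimal, and determine the minimax risk of non-interactive protocols in both models up to absolute constants. Under strong contamination the logarithm disappears. Under additive contamination the bound can be divided by $\sqrt{\ln(e+q^2/(nd))}$, until it reaches $qm/(n\epsilon)$. The characterization holds for all $n,d,m,q$ and for budgets up to $\frac{m+1}{2}\ln(ed/m)$. It shows that the two models have the same rate once $e^\epsilon$ exceeds this logarithm. We also give polynomial-time protocols that attain the rates in most regimes.

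## 1 Introduction

Under local differential privacy (LDP), a server sees only randomized reports. It must amplify them to recover a statistic, and this also amplifies any report forged by an attacker. The problem is harder when each user holds several items, since one short report must then describe all of them.

**Existing Works.** Cheu, Smith and Ullman [2] and Acharya, Sun and Zhang [3] studied such attacks for single-item users. For users with $m$ items, the best guarantee we know is Theorem 2 of Zhao et al. [1], which concerns their Randomized Projection with Clipping (RPC). It requires $\epsilon=O(1)$ and has no matching lower bound under attack. Larger budgets are left open in [1].

**Our Goal.** We seek the optimal error in the two threat models of [1]. Under additive contamination the corrupted users are fixed beforehand. Under strong contamination the attacker selects them after seeing the execution.

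**Our Proposal.** Each user receives a random list of signed coordinates and privately describes the first entry that lies in its support. This encoding lets the server reweight reports nonlinearly, separately for each direction, without introducing bias. Bounded weights are optimal under strong contamination. Under additive contamination it is better to put the weight on a few unusually informative lists, which the attacker cannot target.

Our contributions are the following.

- We prove matching upper and lower bounds in both models, for small and large $\epsilon$ (Theorem 1).
- We remove all logarithms from the guarantee of [1] for general numerical values, in polynomial time (Theorem 2).
- We attain both minimax rates in polynomial time whenever $q\ge\sqrt{nd}\,\ln(ed/m)$ (Theorem 3).

Table 1 compares the poisoning terms. Throughout the paper,
$$\gamma=\frac qn,\qquad \ell=\ln\frac{ed}{m},\qquad L=\ln\Big(1+\frac{q^2}{nd}\Big).$$

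**Table 1.** The $\ell_1$ error due to poisoning. The last three rows are optimal.

| Method | Budget | Additive | Strong |
|---|---|---|---|
| RPC [1] | $\epsilon=O(1)$ | $\gamma\sqrt{dm}/\epsilon$ | $\gamma\sqrt{dm\ln n}/\epsilon$ |
| This paper | $\epsilon\le1$ | $\gamma\big(m+\sqrt{dm/(1+L)}\big)/\epsilon$ | $\gamma\sqrt{dm}/\epsilon$ |
| This paper | $1\le\epsilon\le\ell$ | $\gamma\big(m+\sqrt{dm/(e^\epsilon+L)}\big)$ | $\gamma\sqrt{dm/e^\epsilon}$ |
| This paper | $\ell\le\epsilon\le\frac{m+1}2\ell$ | $\gamma m$ | $\gamma m$ |

**Roadmap.** Sections 2 and 3 give the setting, and Section 4 describes the protocol. Section 5 states the main theorem. Section 6 treats general values and computation, and Section 7 describes the attacks. Sections 8 and 9 discuss related work and conclude. Proofs are in the appendices.

## 2 Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

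### 2.1 Definition of LDP

**Definition 1.** A channel $Q$ is $\epsilon$-LDP if $Q(O\mid x)\le e^\epsilon Q(O\mid x')$ for all inputs $x,x'$ and events $O$.

A *protocol* first draws public randomness $U$. Given $U$, the users independently send $Y_i\sim Q_i(\cdot\mid x_i,U)$, where each channel is $\epsilon$-LDP for every value of $U$. The server receives possibly altered reports $Z$ and outputs $\hat\mu(U,Z)$.

### 2.2 Randomization of Numerical Data

Fix a budget $\epsilon_0$ and an integer $1\le k\le\lceil e^{\epsilon_0}\rceil$, and put
$$\kappa=\frac{e^{\epsilon_0}-1}{e^{\epsilon_0}-1+2k}\ge\frac{\min\{\epsilon_0,1\}}{10}.$$
For $c\in\mathbb R^k$ with $\|c\|_1\le1$, the randomized response $\mathrm{RR}_k(c)$ outputs $y\in\{\pm e_1,\dots,\pm e_k\}$ with probability
$$\frac{1-\kappa\|c\|_1}{2k}+\kappa\max\{\langle y,c\rangle,0\}.$$
Its mean is $\kappa c$. Every probability lies between $(1-\kappa)/(2k)$ and $(1-\kappa)/(2k)+\kappa$. These numbers have ratio $e^{\epsilon_0}$, so $\mathrm{RR}_k$ is $\epsilon_0$-LDP.

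### 2.3 Standard Inequalities

We use the following facts; see [4] for (F1) and (F2).

- **(F1)** If each of $2^d$ variables $T_u$ is a sum of $M$ independent terms in $[-H,H]$, then $\mathbb E\max_u|T_u-\mathbb ET_u|\le2H\sqrt{dM}$.
- **(F2)** Let $g$ be a standard Gaussian vector. If $f$ is $\lambda$-Lipschitz, then $\mathbb Ee^{t(f(g)-\mathbb Ef(g))}\le e^{t^2\lambda^2/2}$ for all real $t$. If $f$ is smooth and positive, then $\mathbb E[f\ln(f/\mathbb Ef)]\le\frac12\mathbb E[f\|\nabla\ln f\|_2^2]$.
- **(F3)** By Hölder's inequality, $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}$.

## 3 Problem Formulation and Existing Estimators

### 3.1 Problem Formulation

Let $1\le m\le d$ and $0\le q\le n$. User $i$ holds a vector $x_i$ in
$$\mathcal X=\{x\in\{-1,0,1\}^d:\|x\|_0=m\}.$$
The target is $\mu=\frac1n\sum_ix_i$. Our upper bounds also hold for all vectors in $[-1,1]^d$ with at most $m$ nonzero entries.

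### 3.2 Threat Model

As in [1], the attacker sees the honest reports, and the maximum over attacks is taken inside the expectation. The two risks of a protocol are
$$\mathcal R_{\rm add}=\max_{x_{1:n}}\ \max_{|\mathcal C|\le q}\ \mathbb E\sup_{Z:\ Z_i=Y_i\ \forall i\notin\mathcal C}\|\hat\mu(U,Z)-\mu\|_1,$$
$$\mathcal R_{\rm str}=\max_{x_{1:n}}\ \mathbb E\sup_{Z:\ |\{i:Z_i\ne Y_i\}|\le q}\|\hat\mu(U,Z)-\mu\|_1 .$$
We write $\mathcal R^*_{\rm add}\le\mathcal R^*_{\rm str}$ for their infima over protocols. Our servers replace any malformed report by a fixed valid one.

### 3.3 Existing Solutions

RPC privatizes a clipped random projection of $x_i$ and averages the reports linearly. For $\epsilon=O(1)$, Theorem 2 of [1] gives
$$\mathcal R_{\rm add}\lesssim d\sqrt{\frac m{n\epsilon^2}}+\frac{q\sqrt{dm}}{n\epsilon},\qquad \mathcal R_{\rm str}\lesssim d\sqrt{\frac m{n\epsilon^2}}+\frac{q\sqrt{dm\ln n}}{n\epsilon}.\tag{1}$$

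## 4 Our Proposal

### 4.1 The General Framework

Set
$$\epsilon_0=\min\{\epsilon,\ell\},\quad r=\max\{1,\lfloor\epsilon/\ell\rfloor\},\quad k=\lceil e^{\epsilon_0}\rceil,\quad s=\Big\lceil\frac d{mk}\Big\rceil,\quad D=ks .$$
Then $r\epsilon_0\le\epsilon$, $k\le4d/m$ and $d/m\le D\le5d/m$. Each user performs the next two steps $r$ times independently.

**Encoding.** The server publishes a list $S=(j_t,\tau_t)_{t\le D}$ of independent uniform elements of $[d]\times\{\pm1\}$. Let $I(x)$ be a fixed set of $m$ coordinates containing the support of $x$. The user finds the first $t$ with $j_t\in I(x)$ and sets
$$c=\tau_t\,x(j_t)\,e_{\lceil t/s\rceil}\in\mathbb R^k .$$
If there is no such $t$, it sets $c=0$. Such a $t$ exists with probability $p=1-(1-m/d)^D\ge1-1/e$.

**Perturbation.** The user sends $\mathrm{RR}_k(c)$ with budget $\epsilon_0$. Its $r$ symbols together are $\epsilon$-LDP and take $O(1+\epsilon)$ bits.

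**Aggregation.** Call $\psi:\{\pm1\}^D\to\mathbb R^k$ a *weight* if, for uniform $\xi$,
$$\mathbb E[\xi_t\,\psi_{\lceil t/s\rceil}(\xi)]=1\quad\text{for all }t\le D.\tag{2}$$
For $u\in\{\pm1\}^d$, define
$$\xi^u(S)=(\tau_tu(j_t))_{t\le D},\qquad F_u(S,y)=\frac m{\kappa p}\langle\psi(\xi^u(S)),y\rangle .$$
Let $\hat F_u$ be the average of $F_u$ over the $nr$ lists and their received symbols. The server outputs
$$\hat\mu\in\arg\min_{\|z\|_1\le m}\ \max_{u\in\{\pm1\}^d}|\langle u,z\rangle-\hat F_u|.\tag{3}$$

**Lemma 1.** For every weight and every $u$, an honest symbol $Y$ computed from $x$ satisfies $\mathbb EF_u(S,Y)=\langle u,x\rangle$.

### 4.2 Choice of Weights

For nonempty $G\subseteq[D]$, put
$$M_G(\xi)=\frac{\operatorname{sgn}(\sum_{t\in G}\xi_t)}{a_G},\qquad a_G=\frac1{|G|}\,\mathbb E\Big|\sum_{t\in G}\xi_t\Big|,$$
with $\operatorname{sgn}0=0$. By symmetry, $\mathbb EM_G=0$ and $\mathbb E[\xi_tM_G]=1$ for $t\in G$. By (F3), $|M_G|\le\sqrt{3|G|}$.

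**Majority weight.** Take $\psi_l=M_{\{t:\lceil t/s\rceil=l\}}$ for $l\le k$. This satisfies (2), and $\|\psi\|_\infty\le\sqrt{3s}$.

**Product weight.** For an integer $1\le b\le D$, split $[D]$ into nonempty parts $G_1,\dots,G_b$ of size at most $\lceil D/b\rceil$. With $A=\sqrt{3\lceil D/b\rceil}$, take
$$\psi=A\,w\cdot(1,\dots,1),\qquad w=\prod_{a=1}^b\Big(1+\frac{M_{G_a}}A\Big).$$
The factors are independent, have mean one and lie in $[0,2]$. Hence $0\le w\le2^b$, $\mathbb Ew=1$ and $\mathbb E[\xi_tw]=1/A$, which gives (2).

A set of users fixed in advance receives about the mean weight. Increasing $b$ therefore reduces its influence by $\sqrt b$, at the cost of more variance.

## 5 Theoretical Analysis

Let $\rho=\min\{\epsilon,1\}$ and
$$K=\begin{cases}e^\epsilon,&\epsilon\le\ell,\\ e^\ell\epsilon/\ell,&\epsilon>\ell.\end{cases}$$
For $t\ge0$, define
$$\Psi(t)=\min\left\{m,\ \frac d\rho\sqrt{\frac m{nK}}+\frac q{n\rho}\left(m+\sqrt{\frac{dm}{K+t}}\right)\right\}.$$

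**Theorem 1.** For all $n,d,m,q$ and $0<\epsilon\le\frac{m+1}2\ln\frac{ed}m$,
$$\mathcal R^*_{\rm str}\asymp\Psi(0),\qquad\mathcal R^*_{\rm add}\asymp\Psi(L).$$
The protocol of Section 4 attains both upper bounds, and they remain valid for every $\epsilon>0$.

The upper bounds are proved in Appendix A, and the lower bounds in Appendices B and C.

**Corollary 1.** For $\epsilon\le1$, with both right-hand sides truncated at $m$,
$$\mathcal R^*_{\rm str}\asymp d\sqrt{\frac m{n\epsilon^2}}+\frac{q\sqrt{dm}}{n\epsilon},\qquad \mathcal R^*_{\rm add}\asymp d\sqrt{\frac m{n\epsilon^2}}+\frac q{n\epsilon}\left(m+\sqrt{\frac{dm}{\ln(e+q^2/(nd))}}\right).$$

**Remark 1.** Both bounds in (1) are improved. The gain in the additive poisoning term is of order $\sqrt{\min\{1+L,d/m\}}$. It grows logarithmically with $n$ at a fixed corrupted fraction, until the dimension disappears from that term.

**Remark 2.** The models have the same rate when $K\gtrsim\min\{L,d/m\}$. In particular, once $\epsilon\ge\ln\ln(e+n)$, choosing the victims gains the attacker at most a constant factor. When $K\ll\min\{L,d/m\}$ and the truncation at $m$ is inactive, the additive rate is of smaller order.

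**Remark 3.** Users run the same algorithm in both models and need not know $q$. The server uses $q$ only to select the weight under additive contamination.

## 6 Extension to General Numerical Values and Efficient Decoding

The program (3) has exponentially many constraints. The protocols in this section need only matchings and linear programs of size polynomial in $n$ and $d$. They use fixed public tables that depend only on the parameters. Randomly drawn tables are valid with at least constant probability, but we do not give an efficient test of validity.

The first result uses Assumption 1 of [1], and does not need sparsity.

**Theorem 2.** Let $\epsilon\le1$ and $\|x_i\|_2^2\le m\beta^2$ for all $i$. There is a polynomial-time protocol with one bit per user such that, under strong contamination,
$$\mathbb E\sup_Z\|\hat\mu-\mu\|_1\le\sqrt d\ \mathbb E\sup_Z\|\hat\mu-\mu\|_2\lesssim\beta\left(d\sqrt{\frac m{n\epsilon^2}}+\frac{q\sqrt{dm}}{n\epsilon}\right).$$

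Compared with the strong contamination bound in Theorem 4 of [1], this saves $\sqrt{\ln n}$ in the first term and $\ln n$ in the second, and removes the summand $d\sqrt{m/n}$. Applying Corollary 1 to $\beta\mathcal X$ shows that the bound is optimal whenever it is below $\beta m$.

**Theorem 3.** For every $\epsilon>0$, polynomial-time protocols attain the upper bounds of Theorem 1 with $(n,q)$ replaced by $(n/\ell,q/\ell)$ in the formulas. If $q\ge\ell\sqrt{nd}$, they attain $\Psi(0)$ and $\Psi(L)$ themselves, up to constants.

Theorems 2 and 3 are proved in Appendices D and E.

## 7 Attack Strategies

Our attacks apply to every protocol. They use random data, so we must compare the empirical mean with a population mean. The next lemma lets us absorb the difference, and is the only place where the upper limit on $\epsilon$ is needed.

**Lemma 2.** If $\epsilon\le(m+1)\ell/2$, every protocol has risk $\gtrsim\min\{m,\sqrt{dm/n}\}$, even for $q=0$.

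Let $B=\lfloor d/m\rfloor$ and $d_0=mB\ge d/2$. Divide $[d_0]$ into $m$ groups of size $B$. For $0<\theta\le1/2$ and $g\in\mathbb R^{d_0}$, define a law $P_g$ on $\mathcal X$ as follows. Independently in each group, choose a uniform coordinate $j$ and give it a random sign with mean $v_j=\theta\sin g_j$. The mean of $P_g$ is $\nu_g=v/B$, padded with zeros. We take $g\sim N(0,I_{d_0})$.

**Lemma 3.** There is an absolute $\delta>0$ such that every random vector $\tilde\nu$ with $I(g;\tilde\nu)\le d/2$ satisfies $\mathrm P(\|\tilde\nu-\nu_g\|_1\le\delta\theta m)\le1/8$.

**Lemma 4.** Let $p_g$ be the output density of an $\epsilon$-LDP channel with input law $P_g$. Put $\bar p=\mathbb E_gp_g$ and $h_g=p_g/\bar p-1$. For a suitable absolute constant $C_0$, set $\lambda=C_0\theta\rho\sqrt{m/d}$ and $\sigma=\lambda\sqrt K$. Then:

- (a) $\int|p_g-p_{g'}|\le\lambda\|g-g'\|_2$ for all $g,g'$.
- (b) $I(g;Y)\le\sigma^2/2$ and $\mathbb E_g\int|p_g-\bar p|\le\sigma$.
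- (c) If $\sigma\le1$, then $\mathbb E_g|h_g(y)|^8\lesssim\sigma^8$ for $\bar p$-almost every $y$.

### 7.1 Attack under Additive Contamination Model

An additive attacker can confuse two hypotheses if their output laws are within total variation distance about $\gamma$ for every user. In our family this can fail for a few users, and which users they are depends on the hypotheses.

We therefore split each report into a revealed part and a hidden part. The revealed parts carry little information about $g$. The laws of the hidden parts are close for all pairs of hypotheses. The attacker draws a decoy $g'$ from the posterior given the revealed parts, and then makes the hidden parts symmetric in $g$ and $g'$.

### 7.2 Attack under Strong Contamination Model

A strong attacker needs closeness only on average over users. Following [3], it couples each report to a sample from $\bar p$, which erases all information about $g$.

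## 8 Related Works

**Attacks and defenses under LDP.** For single-item users and $\epsilon=O(1)$, Cheu et al. [2] prove a lower bound of order $\gamma\sqrt{d/\ln n}/\epsilon$ and an upper bound within logarithmic factors. Acharya et al. [3] prove the lower bound $\gamma\sqrt d/\epsilon$ under strong contamination. Sun, Imola and He [5] show that the usual linear random-sign protocol suffers error of order $\gamma\sqrt d/\epsilon$ even from a fixed corrupted set. According to [1], the work [6] treats single-item users with large $\epsilon$.

**Vector mean estimation.** The attack-free rate for $\epsilon=O(1)$ is due to Wang et al. [7], and [1] reports improvements for larger $\epsilon$ in [8]. We claim no novelty for the case $q=0$. The gradient estimate behind Lemma 4 is a Fisher information bound in the style of [9]. Kashin representations were used for private mean estimation in [10]. The three-space splitting in Appendix D comes from the proof of Grothendieck's theorem through Kashin decompositions; see [11].

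**Robust statistics.** Diakonikolas, Gao, Kane, Pensia and Xie [12] found the factor $\sqrt{\ln(e+n\gamma^2/d)}$ in Gaussian regression with clean covariates. They exploit the tails of an uncorrupted design, which is also the principle behind our product weight. They give evidence that the gain is computationally hard in their model. Theorem 3 avoids this obstacle by choosing the design. Our lower bound must cover arbitrary channels, and this is where the sum $K+L$ and the posterior decoy enter. We also use minimum-distance estimation [13] and the two-point contamination argument of [14].

## 9 Conclusion

We determined the minimax $\ell_1$ risk of sparse vector estimation under both kinds of poisoning. The results concern non-interactive protocols, and we have not optimized constants or run experiments. It remains open whether polynomial time suffices for the exact rates throughout the range $q<\ell\sqrt{nd}$.

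## Appendix A. Proof of the Upper Bounds in Theorem 1

**Proof of Lemma 1.** Condition on $j_1,\dots,j_D$. This fixes the first hit $t$, if there is one, while $\xi=\xi^u(S)$ remains uniform. Since $\tau_t=\xi_tu(j_t)$, the conditional mean of $\langle\psi(\xi),Y\rangle$ is
$$\kappa\,u(j_t)x(j_t)\,\mathbb E[\xi_t\psi_{\lceil t/s\rceil}(\xi)]=\kappa\,u(j_t)x(j_t).$$
Without a hit it is zero. Given a hit, $j_t$ is uniform on $I(x)$. The unconditional mean is therefore $\kappa p\langle u,x\rangle/m$. ∎

**A general bound.** Let $\Delta=\max_u|\hat F_u-\langle u,\mu\rangle|$. Since $\mu$ is feasible in (3),
$$\|\hat\mu-\mu\|_1\le\min\{2m,2\Delta\}.$$
Suppose $\|\psi(\xi)\|_\infty\le Aw(\xi)$, where $0\le w\le H$ and $\mathbb Ew=1$. Put $A'=mA/(\kappa p)\lesssim mA/\rho$. Then $|F_u(S,y)|\le A'w(\xi^u(S))$ for every symbol $y$.

Let $\Delta_0$ be the value of $\Delta$ on the honest reports, and let $S_{i1},\dots,S_{ir}$ be the lists of user $i$. Every attack on $\mathcal C$ satisfies
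$$\Delta\le\Delta_0+\frac{2A'}{nr}\max_u\sum_{i\in\mathcal C}\sum_{a=1}^rw(\xi^u(S_{ia})).$$
By Lemma 1 and (F1), $\mathbb E\Delta_0\le2A'H\sqrt{d/(nr)}$. For fixed $\mathcal C$, (F1) bounds the expected maximum by $qr+2H\sqrt{dqr}$. Hence
$$\mathcal R_{\rm add}\lesssim\frac{mA}\rho\Big(\gamma+H\sqrt{\frac d{nr}}\Big).\tag{4}$$
If $w\equiv1$, the maximum is at most $qr$ for all $\mathcal C$ simultaneously. In that case (4) also bounds $\mathcal R_{\rm str}$.

**Under strong contamination.** Use the majority weight, with $w\equiv1$, $H=1$ and $mA=m\sqrt{3s}\lesssim\sqrt{dm/k}$. Since $rk\ge K/2$ and $k\ge\min\{K,d/m\}$, (4) gives $\mathcal R_{\rm str}\lesssim\Psi(0)$.

**Under additive contamination.** If $L<4K$, then $\Psi(0)\lesssim\Psi(L)$ and the majority weight suffices. Otherwise $L\ge4$, and we use the product weight with
$$b=\min\Big\{D,\Big\lfloor\log_4\frac{q^2}{nd}\Big\rfloor\Big\}\ge\min\{d/m,\ L/4\}.$$
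Then $H=2^b$ satisfies $H\sqrt{d/n}\le\gamma$. Also $mA\lesssim\sqrt{dm/b}\lesssim m+\sqrt{dm/(K+L)}$. So (4) gives $\mathcal R_{\rm add}\lesssim\Psi(L)$. ∎

## Appendix B. Proofs of Lemmas 2–4

### B.1 Proof of Lemma 2

Fix $U$ and draw the inputs $X_i$ independently and uniformly from $\mathcal X$. Put $M=|\mathcal X|\ge(2d/m)^m$. Let $X_i'$ be a conditionally independent draw from the posterior of $X_i$ given $Y_i$. By privacy, each posterior mass is at most $e^\epsilon/(e^\epsilon+M-1)\le e^\epsilon/M$.

We first show that $\mathbb E\|X_i-X_i'\|_2^2\gtrsim m$.

- If $m<10$, then $e^\epsilon\le e^{m\ell}\le(e/2)^9M$ and $M\ge2$. Thus $\mathrm P(X_i'\ne X_i)\gtrsim1$.
- If $m\ge10$, then $\epsilon\le0.55m\ell$ and $\ln M\ge0.69m\ell$. For a small absolute $c$, a Hamming ball of radius $cm$ in $\{-1,0,1\}^d$ has at most $(2ed/(cm))^{cm}\le e^{0.04m\ell}$ points. So $X_i'$ is within distance $cm$ of $X_i$ with probability at most $e^{-0.1m\ell}\le1/e$.

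Let $V_j=\sum_i(X_i(j)-X_i'(j))$ and $b_j=\mathbb EV_j^2$. The summands are independent, symmetric and bounded by 2. Therefore $b_j\le4nm/d$, $\sum_jb_j\gtrsim nm$ and $\mathbb EV_j^4\le3b_j^2+4b_j$. The two data sets have the same joint law with $\hat\mu$. The triangle inequality and (F3) now give
$$\mathbb E\|\hat\mu-\mu\|_1\ge\frac1{2n}\sum_j\mathbb E|V_j|\ge\frac1{2n}\sum_j\frac{b_j}{\sqrt{3b_j+4}}\gtrsim\frac m{\sqrt{1+nm/d}}.\qquad∎$$

### B.2 Proof of Lemma 3

The distribution function of $\sin g_1$ is uniformly continuous. We can therefore choose $\delta$ with $\sup_z\mathbb Ee^{-|\sin g_1-z|/\delta}\le e^{-17}$. For any fixed $z$, Markov's inequality gives
$$\mathrm P\Big(\sum_{j\le d_0}|\sin g_j-z_j|\le\delta d_0\Big)\le e^{-16d_0}.$$
Since $\theta d_0/B=\theta m$, the event in the lemma has probability at most $e^{-16d_0}$ under the product of the laws of $g$ and $\tilde\nu$. By data processing for relative entropy, its actual probability is at most $(I(g;\tilde\nu)+\ln2)/(16d_0)\le1/8$. ∎

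### B.3 Proof of Lemma 4

We have $P_g(x)=P_0(x)\prod_j(1+v_jx(j))$. Thus $\partial_j\ln P_g=\theta\cos(g_j)\zeta_j$, where $\zeta_j=x(j)/(1+v_jx(j))$. Under $P_g$, each $\zeta_j$ has mean zero and variance $1/(B(1-v_j^2))\le4/(3B)$. These variables are orthogonal, because products vanish within a group and different groups are independent.

**Part (a).** By orthogonality, the derivative of $P_g$ in any unit direction has $\ell_1$ norm at most $\theta\sqrt{4/(3B)}$. Any two output laws of an $\epsilon$-LDP channel are within total variation distance $1-e^{-\epsilon}\le\rho$. The channel therefore contracts total variation by a factor $\rho$. Integrating along a segment proves (a).

**A gradient bound.** We claim that $\|\nabla_g\ln p_g(y)\|_2\le\sigma$. Since $\partial_j\ln p_g(y)=\theta\cos(g_j)\,\mathbb E[\zeta_j\mid y]$, it suffices to show
$$\sum_j\mathbb E[\zeta_j\mid y]^2\lesssim\rho^2Km/d.\tag{5}$$
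Let $f$ be the density, with respect to $P_g$, of the posterior of $X$ given $y$. Then $\mathbb Ef=1$ and $e^{-\epsilon}\le f\le e^\epsilon$. Hence $\operatorname{Var}f\le(e^\epsilon-1)(1-e^{-\epsilon})\le e^\epsilon\rho^2$. Bessel's inequality bounds the left side of (5) by $\frac4{3B}\operatorname{Var}f$. This proves (5) for $\epsilon\le\ell$.

Now let $\epsilon>\ell$. Write $\pi_{j,\pm}$ and $\pi^0_{j,\pm}\le3/(4B)$ for the posterior and prior probabilities that $X(j)=\pm1$. As $\zeta_j$ is centered and $|\zeta_j|\le2$,
$$\mathbb E[\zeta_j\mid y]^2\le8\sum_\pm(\pi_{j,\pm}-\pi^0_{j,\pm})^2 .$$
For $a\in[0,1]$ and $0<a_0\le3/(4B)$, Taylor's formula gives
$$a\ln\frac a{a_0}-a+a_0\ge(a-a_0)^2\int_0^1\frac{1-t}{a_0+t}\,dt\ge\frac{(a-a_0)^2}2\ln\Big(1+\frac{2B}3\Big)\gtrsim\ell\,(a-a_0)^2 .$$
Sum this over $(j,\pm)$. The left side becomes the sum of the relative entropies of the posterior's group marginals. Because $P_g$ is a product over groups, that sum is at most $\mathbb E[f\ln f]\le\epsilon$. So the left side of (5) is $\lesssim\epsilon/\ell=Km/(ed)$. Here $\rho=1$, and the claim follows.

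**Part (b).** Apply the second inequality in (F2) to $g\mapsto p_g(y)$ and integrate over $y$. This gives $I(g;Y)\le\sigma^2/2$. Pinsker's and Jensen's inequalities give the other bound.

**Part (c).** The function $T(g)=\ln(p_g(y)/\bar p(y))$ is $\sigma$-Lipschitz, and $\mathbb Ee^T=1$. By Jensen's inequality and (F2), $-\sigma^2/2\le\mathbb ET\le0$. For $\sigma\le1$, (F2) then gives $\mathbb E|T|^{16}\lesssim\sigma^{16}$ and $\mathbb Ee^{16|T|}\lesssim1$. Now use $|h_g(y)|\le|T|e^{|T|}$ and Cauchy–Schwarz. ∎

## Appendix C. Proof of the Lower Bounds in Theorem 1

Fix a protocol and let $\mathcal R$ be its risk in the model under consideration. In each construction, the data $X_i$ are conditionally i.i.d. with a random mean $\nu$. We build $Z$ and an event $\mathcal E$ on which $Z$ is an allowed corruption. In the additive model, $\mathcal C$ will be independent of $(X,U,Y)$, and $\mathcal E=\{|\mathcal C|\le q\}$.

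We have $\mathbb E\|\mu-\nu\|_1\le\min\{2m,\sqrt{dm/n}\}$. By Lemma 2,
$$\mathbb E\big[\|\hat\mu(U,Z)-\nu\|_1\mathbf 1_{\mathcal E}\big]\le\mathcal R+\mathbb E\|\mu-\nu\|_1\lesssim\mathcal R.\tag{6}$$
It suffices to obtain each summand of $\Psi$, truncated at $m$, as a separate lower bound. Lemma 4 is always applied to a single user's channel, conditionally on $U$. After C.1 we assume $q\ge1$ and put $\eta=\gamma/8$.

### C.1 The Attack-Free Term

Take the largest $\theta\le1/2$ with $n\sigma^2\le d$. The reports are independent given $(g,U)$, so Lemma 4(b) gives $I(g;U,Y)\le d/2$. Lemma 3 and (6) yield
$$\mathcal R\gtrsim\theta m\asymp\min\Big\{m,\frac d\rho\sqrt{\frac m{nK}}\Big\}.$$

### C.2 Strong Contamination

Take the largest $\theta\le1/2$ with $\sigma\le\eta$. Given $(g,U)$, maximally couple each $Y_i$ to a sample $Z_i\sim\bar p_i$, independently over users. By Lemma 4(b), the expected number of changes is at most $q/8$. So $Z$ is allowed with probability at least $7/8$.

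The pair $(U,Z)$ is independent of $g$. Lemma 3 and (6) give
$$\mathcal R_{\rm str}\gtrsim\theta m\asymp\min\Big\{m,\frac\gamma\rho\sqrt{\frac{dm}K}\Big\}.$$

### C.3 The Term $\gamma m/\rho$

If two densities satisfy $\mathrm{TV}(a,a')\le\eta$, define the density
$$a\vee a'=\frac{\max\{a,a'\}}{1+\mathrm{TV}(a,a')}\ge(1-\eta)a.\tag{7}$$
It is symmetric in $a$ and $a'$, and it equals $(1-\eta)a+\eta a''$ for some density $a''$.

Put each user in $\mathcal C$ independently with probability $\eta$. By Markov's inequality, $\mathrm P(\mathcal E)\ge7/8$. By sending a sample from $a''$ whenever $i\in\mathcal C$, the attacker turns a report with law $a$ into one with law $a\vee a'$.

Fix $x\in\mathcal X$ and $\theta_1=\min\{1,\eta/\rho\}$. Let the data lie in $\{x,-x\}$, with mean $\nu=\pm\theta_1x$ for a uniform sign. By contraction, the two output laws of each user are within distance $\rho\theta_1\le\eta$. The attack (7) makes $(U,Z)$ independent of the sign.

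The error is then at least $\theta_1m$ with probability at least $1/2$. By (6), $\mathcal R_{\rm str}\ge\mathcal R_{\rm add}\gtrsim\min\{m,\gamma m/\rho\}$.

### C.4 Additive Contamination

If $\epsilon>\ell$, then $K\ge d/m$ and C.3 covers the remaining term. Assume $\epsilon\le\ell$, so that $K=e^\epsilon$. Let $\Lambda\ge32$ be a large absolute constant, and take the largest $\theta\le1/2$ with
$$\lambda\le\frac\eta{\Lambda\sqrt{K+L}}.$$
Then $\sigma\le\eta/\Lambda$ and $\theta m\asymp\min\{m,\frac\gamma\rho\sqrt{dm/(K+L)}\}$. We must show that $\mathcal R_{\rm add}\gtrsim\theta m$.

**Step 1: splitting a report.** Fix $U$ and one user. In Steps 1–3, norms and integrals of functions of $y$ are taken with respect to $\bar p$. Privacy gives $1/K\le1+h_g\le K$. Let $\omega=1/(4K)$, and let $\tilde h_g$ be $h_g$ clipped to $[-\omega,\omega]$. Define
$$\phi_g=\begin{cases}\omega,&\text{(i) if }\|h_g\|_1\le\eta/4,\\ \omega+\tilde h_g,&\text{(ii) if }\|h_g\|_1>\eta/4\text{ and }\|h_g\|_2^2\le\omega\eta/4,\\ 1+h_g,&\text{(iii) otherwise.}\end{cases}$$
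In every case $0\le\phi_g\le1+h_g$. Given $g$ and $Y=y$, set $W=y$ with probability $\phi_g(y)/(1+h_g(y))$, and set $W=\bot$ otherwise.

**Step 2: the hidden parts are close.** The event $W=\bot$ is possible only in cases (i) and (ii). There $1+h_g-\phi_g=1-\omega+e_g$, where $e_g=h_g$ or $e_g=h_g-\tilde h_g$, respectively. In both cases $\|e_g\|_1\le\eta/4$; in case (ii) this follows from $|h_g-\tilde h_g|\le h_g^2/\omega$.

Let $a_g$ be the law of $Y$ given $g$ and $W=\bot$. Then
$$\mathrm{TV}(a_g,\bar p)=\frac{\|e_g-\int e_g\|_1}{2(1-\omega+\int e_g)}\le\frac\eta2 .$$
Hence $\mathrm{TV}(a_g,a_{g'})\le\eta$ whenever both laws are defined.

**Step 3: the revealed parts carry little information.** Consider the reference law with density $\omega\bar p$ on reports and mass $1-\omega$ on $\bot$. Let $\mathcal D_g$ be the relative entropy of the law of $W$ given $g$ with respect to it.

- In case (i), $\mathcal D_g=0$.
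- In case (ii), the $\chi^2$ bound gives $\mathcal D_g\le\|\tilde h_g\|_2^2/\omega+(\int\tilde h_g)^2/(1-\omega)\le8K\|h_g\|_2^2$.
- In case (iii), $\mathcal D_g\le\ln(4K^2)\le2K$, while $1\le256K^2\|h_g\|_2^4/\eta^2$.

Therefore
$$\mathcal D_g\lesssim K^3\Big(\|h_g\|_2^2+\frac{\|h_g\|_2^4}{\eta^2}\Big)\mathbf 1\{\|h_g\|_1>\eta/4\}.$$
By Lemma 4(a) and (b), the function $g\mapsto\|h_g\|_1$ is $\lambda$-Lipschitz with mean at most $\sigma\le\eta/8$. So (F2) gives
$$\mathrm P(\|h_g\|_1>\eta/4)\le e^{-\eta^2/(128\lambda^2)}\le e^{-8(K+L)}.$$
Lemma 4(c) and Jensen's inequality give $\mathbb E\|h_g\|_2^8\lesssim\sigma^8$. By Cauchy–Schwarz and $\sigma\le\eta/\Lambda$,
$$\mathbb E\mathcal D_g\lesssim K^3\sigma^2e^{-4(K+L)}\lesssim\gamma^2e^{-L}/\Lambda^2 .$$

Split all reports independently, and now write $W=(W_1,\dots,W_n)$. These variables are independent given $(g,U)$. Comparing with the product of the reference laws gives
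$$I(g;U,W)\lesssim n\gamma^2e^{-L}/\Lambda^2\le d/\Lambda^2 .$$
Fix $\Lambda$ so large that $I(g;U,W)\le d/2$.

**Step 4: the decoy.** Draw $g'$ from the posterior of $g$ given $(U,W)$, conditionally independently of $(g,X,Y)$. Then $(U,W,g,g')$ and $(U,W,g',g)$ have the same law. By data processing and Lemma 3,
$$\mathrm P(\|\nu_g-\nu_{g'}\|_1>\delta\theta m)\ge7/8.\tag{8}$$

Given $(U,W,g,g')$, the honest reports are independent. If $W_i\ne\bot$, then $Y_i=W_i$. If $W_i=\bot$, then $Y_i\sim a_{i,g}$. In the latter case $a_{i,g'}$ is also defined almost surely, because $(U,W,g')$ has the law of $(U,W,g)$.

Draw $\mathcal C$ as in C.3, independently of everything above. Leave the revealed reports unchanged. For users with $W_i=\bot$, Step 2 allows the attack (7). It changes only reports in $\mathcal C$, and produces independent $Z_i\sim a_{i,g}\vee a_{i,g'}$.

The conditional law of $Z$ given $(U,W,g,g')$ is symmetric in $g$ and $g'$. Hence $(U,Z,g,g')$ and $(U,Z,g',g)$ have the same law. By the triangle inequality,
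$$\mathrm P\Big(\|\hat\mu(U,Z)-\nu_g\|_1\ge\tfrac12\|\nu_g-\nu_{g'}\|_1\Big)\ge\tfrac12 .$$
Combine this with (8) and $\mathrm P(\mathcal E)\ge7/8$. With probability at least $1/4$, the attack is allowed and the error exceeds $\delta\theta m/2$. By (6), $\mathcal R_{\rm add}\gtrsim\theta m$. This completes the proof of Theorem 1. ∎

## Appendix D. Proof of Theorem 2

We use Kashin's theorem in the form given by the volume ratio method [11, 15]. There is an absolute $c>0$ with the following property. For every $s\ge1$, with probability at least $3/4$, a uniformly random $2s$-dimensional subspace of $\mathbb R^{3s}$ satisfies
$$\|y\|_1\ge c\sqrt{3s}\,\|y\|_2\quad\text{for all its elements }y.\tag{9}$$

**Lemma 5.** For every $s$ there are maps $f:\mathbb R^s\to\mathbb R^{3s}$ and $\mathrm{Dec}:\mathbb R^{3s}\to\mathbb R^s$, computable by linear programming, such that $\|f(x)\|_\infty\le\|x\|_2$ and, for all $x_1,\dots,x_n$ and $z$,
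$$\Big\|\mathrm{Dec}(z)-\frac1n\sum_ix_i\Big\|_2\lesssim\frac1s\Big\|z-\frac1n\sum_if(x_i)\Big\|_1 .$$

*Proof.* By a union bound, there is an orthogonal decomposition $\mathbb R^{3s}=E_0\oplus E_1\oplus E_2$ into $s$-dimensional spaces such that (9) holds on both $E_0\oplus E_1$ and $E_0\oplus E_2$. Identify $E_0$ isometrically with $\mathbb R^s$.

By (9), the functional $y\mapsto c\sqrt{3s}\langle x,y\rangle$ on $(E_0\oplus E_2,\|\cdot\|_1)$ has norm at most $\|x\|_2$. By Hahn–Banach, it is represented by a vector of $\ell_\infty$ norm at most $\|x\|_2$. This vector lies in $c\sqrt{3s}\,x+E_1$. Let $f(x)$ minimize the $\ell_\infty$ norm over that affine space.

Let $\hat y$ be an $\ell_1$-nearest point to $z$ in $E_0\oplus E_1$. Define $\mathrm{Dec}(z)$ as the $E_0$-component of $\hat y$, divided by $c\sqrt{3s}$. The average $\bar f=\frac1n\sum_if(x_i)$ lies in $E_0\oplus E_1$, so $\|\hat y-\bar f\|_1\le2\|z-\bar f\|_1$. By (9), the decoding error is at most
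$$\frac{\|\hat y-\bar f\|_2}{c\sqrt{3s}}\le\frac{2\|z-\bar f\|_1}{3c^2s}.\qquad∎$$

Take $s=d$ and $R=\beta\sqrt m$. User $i$ receives a public uniform index $t_i\in[3d]$ and sends $\mathrm{RR}_1(f(x_i)_{t_i}/R)$ with budget $\epsilon$. The server outputs $\mathrm{Dec}(z)$, where
$$z=\frac{3dR}{\kappa n}\sum_iZ_ie_{t_i}.$$
On honest reports, $z$ has mean $\bar f$, and each coordinate has variance at most $3dR^2/(\kappa^2n)$. Changing any $q$ reports moves $z$ by at most $6dR\gamma/\kappa$ in $\ell_1$. Lemma 5 therefore gives
$$\mathbb E\sup_Z\|\hat\mu-\mu\|_2\lesssim\frac R\epsilon\Big(\sqrt{\frac dn}+\gamma\Big).\qquad∎$$

## Appendix E. Proof of Theorem 3

**Routing.** Let $J=\lceil\ell\rceil+1$. We construct at most $26Jm$ subsets of $[d]$, called bins, each of size at most $\lceil d/m\rceil$. They have the property that any $t\le m$ coordinates meet at least $Jt$ bins.

This is the usual random expander construction. Let every coordinate make $2J$ independent uniform choices among $24Jm$ bins. If $t$ coordinates meet fewer than $Jt$ bins, at least $Jt$ of their choices repeat earlier ones. This has probability at most $4^{Jt}(t/(12m))^{Jt}=(t/(3m))^{Jt}$. Since $\binom dt\le(3m/t)^{\ell t}$, the total failure probability is at most $\sum_{t\ge1}3^{-t}=1/2$. Splitting oversized bins adds at most $2Jm$ bins and preserves the property.

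By Hall's theorem, a user can assign to each nonzero coordinate $J$ bins containing it, with no bin used twice. Thus $x=\frac1J\sum_ax^a$, where $x^a$ is supported in bin $a$ and has at most one nonzero entry, of magnitude at most one.

**Coding.** Let $k\le4d/m$ be a positive integer. Split every bin into $k$ cells, padded to a common size $s\lesssim d/(mk)$. Apply $f$ from Lemma 5 to the restriction of $x^a$ to each cell.

For a bin $a$ and an index $t\in[3s]$, collect the $t$-th entries of its $k$ codewords into a *block* $c_{a,t}(x)\in\mathbb R^k$. At most one of these codewords is nonzero, so $\|c_{a,t}(x)\|_1\le1$. The number of blocks is $N\lesssim Jms\lesssim\ell d/k$.

Suppose the server estimates the block means with average $\ell_1$ error $\bar e$. It decodes every cell, adds the results and divides by $J$. By Lemma 5 and Cauchy–Schwarz within each cell,
$$\|\hat\mu-\mu\|_1\lesssim\frac{N\bar e}{J\sqrt s}\lesssim\sqrt{\frac{dm}k}\;\bar e.\tag{10}$$
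Taking an $\ell_1$-nearest point of $\{\|z\|_1\le m\}$ at most doubles this error and caps it at $2m$.

**Under strong contamination.** Take $k,r,\epsilon_0$ from Section 4, first reducing $\epsilon$ to $m\ell\,n^2d$ if it is larger. Each user receives $r$ independent uniform blocks and applies $\mathrm{RR}_k$ to each. The server estimates a block mean by $N/(\kappa nr)$ times the sum of the symbols assigned to that block.

On honest reports this estimate is unbiased, with total variance at most $N/(\kappa^2nr)$ per block. Corrupting $q$ users changes $\bar e$ by at most $2\gamma/\kappa$. Hence
$$\mathbb E\sup_Z\bar e\lesssim\frac1\rho\Big(\sqrt{\frac{Nk}{nr}}+\gamma\Big)\lesssim\frac1\rho\Big(\sqrt{\frac{\ell d}{nr}}+\gamma\Big).$$
With (10), this gives $\Psi(0)$ evaluated at $(n/\ell,q/\ell)$.

The reduction of $\epsilon$ only keeps $r$ polynomial, and it does not affect the bound. When it applies and $q\ge1$, we have $r=mn^2d$, so $\sqrt{\ell d/(nr)}\le\gamma\sqrt{\ell/(mn)}$. More simply, for any $q$ and any $\epsilon\ge 4m\ell+2\ln n$, a user can send $x_i$ itself with probability $1-\alpha$ and a uniform element of $\mathcal X$ otherwise, where $\alpha=|\mathcal X|e^{-\epsilon}\le e^{-\epsilon/2}/n$. This is $\epsilon$-LDP, and plain averaging has error at most $2m(\alpha+\gamma)\lesssim\Psi(0)$. We use this protocol on $\mathcal X$ in that range, where no reduction is then needed. Outside that range $r\le4m+2\ln n$ is already polynomial. For real-valued entries we keep the unreduced $r$, so the running time is also polynomial in $\epsilon$.

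**Under additive contamination.** Put $z=q^2/(nd\ell)$ and $L'=\ln(1+z)$. If $L'<4K$, the preceding protocol suffices. Otherwise take
$$k=\min\{\lceil d/m\rceil,\lfloor\log_4z\rfloor\}\ge\min\{d/m,\ L'/4\}.$$
Each user receives a uniform pair consisting of a block and a vector $u\in\{\pm1\}^k$. It sends $\mathrm{RR}_1(\langle u,c_{a,t}(x)\rangle)$ with budget $\rho$. There are $P=N2^k$ pairs. The server estimates the mean answer to a pair by $P/(\kappa n)$ times the sum of its reports.

The honest estimate is unbiased, with variance at most $P/(\kappa^2n)$. An attack on a fixed $\mathcal C$ changes it by at most $2P/(\kappa n)$ times a $\mathrm{Bin}(|\mathcal C|,1/P)$ variable. This last quantity has mean at most $2\gamma/\kappa$ and variance at most $4P/(\kappa^2n)$.

Bound the largest of the $2^k$ fluctuations in a block by their Euclidean norm. The expected worst error over $u$ is then
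$$\lesssim\frac1\rho\Big(\gamma+2^k\sqrt{N/n}\Big)\lesssim\frac\gamma\rho,$$
because $4^k\le z$ and $N\lesssim\ell d$.

Solve the analogue of (3) in each block. These programs have polynomial size, since $4^k\le n$. We obtain $\mathbb E\sup_Z\bar e\lesssim\gamma/\rho$. By (10), the error is
$$\lesssim\frac\gamma\rho\Big(m+\sqrt{\frac{dm}{K+L'}}\Big),$$
as required.

**The case $q\ge\ell\sqrt{nd}$.** Here $z\ge\ell$, so $L=\ln(1+z\ell)\le2L'$. Also $K+L'\le2Kz$. The enlarged attack-free term therefore satisfies
$$\frac d\rho\sqrt{\frac{m\ell}{nK}}=\frac\gamma\rho\sqrt{\frac{dm}{Kz}}\lesssim\frac\gamma\rho\sqrt{\frac{dm}{K+L}}.$$
The two bounds are thus $\lesssim\Psi(0)$ and $\lesssim\Psi(L)$, respectively. ∎
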